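\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Identification of Sensor Attacks from Partially Attack-Free Data:
A Short Proof and a Boundary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this note, we revisit the attack identification theorem of Shinohara,
Johansson, and Sandberg. It concerns a noise-free controllable linear
system with a Gaussian input watermark independent of the past, a sensor
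attack of fixed support, and a sufficiently long attack-free interval at
an unknown position. The theorem asserts that, almost surely, the
residuals of a candidate sensor set all vanish exactly when that set
contains every compromised sensor. We give a short, self-contained proof
that uses neither Willems' fundamental lemma nor a classification of the
data windows. One boundary case must be excluded, because the assertion is
false there: if the state matrix is singular, an attack confined to the
first few samples can imitate a change of the initial state on the sensors
outside the candidate set. We characterize this exception exactly and
prove the assertion in every other case.
\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{ensor} records of a networked control system may be
falsified before anyone uses them. An operator who has no model must then
learn the dynamics and locate the compromised sensors from the same
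untrusted data.

The paper \cite{PDB} characterizes undetectable attacks when a model is
available, and \cite{KP} detects attacks without a model after an initial
attack-free period. In \cite{YML}, corrupted trajectories are
reconstructed by comparing subsets of their entries with a trusted Hankel
matrix. The paper \cite{SSJ} shows that arbitrarily poisoned data do not
permit certified identification without further assumptions.

Shinohara, Johansson, and Sandberg \cite{SJS} obtain identification from a
watermarked input and an attack-free interval at an unknown position.
Their main result, \cite[Theorem~1]{SJS}, describes the compromised
sensors through a family of residuals. Its proof, the only one we know,
first derives persistency of excitation from zero sets of polynomials. It
then invokes the fundamental lemma \cite{WRMD} and a formula for the
kernel representation, and treats clean, transition, and attacked windows
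in four lemmas.

In this note, we read each residual as a test of membership in a sum of
two subspaces. An attack on the candidate sensors lies in the second
subspace, so the position of a window no longer matters. This has the
following consequences.
\begin{enumerate}
\item We obtain a short proof of the identification condition, provided
that an attack follows the attack-free interval or that the interval
starts after time $\nu$, the algebraic multiplicity of the eigenvalue zero
of the state matrix. The proof does not need observability, and it allows
shorter data windows than \cite{SJS}.
\item We settle the remaining case under the hypotheses of \cite{SJS}.
There, the condition fails precisely when the attack outside the candidate
set is a free response of the plant. A scalar example shows that this can
happen.
\end{enumerate}

Two ingredients are borrowed. Our rank lemma uses the argument of Hautus
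for Heymann's lemma \cite{Hautus}. Van Waarde \cite[Theorem~2]{vW} adapted
that argument to reach the same rank by online input design, and observed,
for depth one, that Gaussian inputs succeed almost surely. We apply it
directly to the plant extended by a shift register, which avoids the inner
induction in \cite{vW}; stacked state--input vectors also appear in
\cite{CWD,BIPCDA}. Second, applying the Cayley--Hamilton theorem at the
first attacked sample after the attack-free interval is the idea of
\cite[Lemma~5]{SJS}. All of these steps are proved below.

Section~\ref{sec:problem} fixes the setting, and Section~\ref{sec:id}
states the results. Section~\ref{sec:example} contains the counterexample,
and Section~\ref{sec:conclusion} a summary. The deferred proofs are in the
appendices.

\subsubsection*{Notations}
We write $[i,j]$ for the integers from $i$ to $j$, $\col(\cdot)$ for
vertical stacking, and $v^{[i,j]}\triangleq\col(v(i),\ldots,v(j))$. The
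$i$th row of $C$ is $C_i$, and the $i$th entry of $a(k)$ is $a_i(k)$. A
matrix without rows is the zero map, and a matrix without columns has
image $\{0\}$.

\section{Problem Formulation}
\label{sec:problem}
This section recalls the setting of \cite{SJS}, keeping only the
hypotheses that we use.

\subsection{System Model and Input Design}
The plant is
\begin{equation}
\label{eq:plant}
x(k+1)=Ax(k)+Bu(k),\quad y(k)=Cx(k)+a(k),
\end{equation}
with state $x(k)\in\R^n$, input $u(k)\in\R^m$, output $y(k)\in\R^p$, and
attack $a(k)\in\R^p$. The sensors are indexed by $\cP\triangleq[1,p]$.
Only $u^{[0,N-1]}$ and $y^{[0,N-1]}$ are recorded.

\begin{assumption}
\label{as:system}
The pair $(A,B)$ is controllable.
\end{assumption}

\begin{assumption}
\label{as:input}
We have $u(k)=u_{\rm nom}(k)+w(k)$, where the watermark
$w(k)\sim\mathcal N(0,\varphi^2I_m)$, $\varphi>0$, is independent of
$(x(0),u(0),\ldots,u(k-1),u_{\rm nom}(k))$.
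\end{assumption}

In \cite{SJS}, the watermark is described as i.i.d.\ and independent of
the nominal inputs up to time $k$. Assumption~\ref{as:input} spells this
out as independence from the joint past, which is how it is used in the
proofs of \cite[Lemmas~1 and~2]{SJS}. We need only one consequence: given
$x(0)$ and the earlier inputs, $u(k)$ has a density.

\begin{assumption}
\label{as:attack}
There is a fixed set $\A^*\subseteq\cP$ such that $\supp a(k)=\A^*$
whenever $a(k)\neq0$. The attack is otherwise arbitrary.
\end{assumption}

\subsection{Data Representation}
Fix a depth $q$ and a width $T$. For $k\in[0,N-q]$ and
$t\in[0,N-T-q+1]$, let
\begin{align*}
z_k&\triangleq\col\big(u^{[k,k+q-1]},y^{[k,k+q-1]}\big),\\
Z_t&\triangleq\begin{bmatrix}z_t&\cdots&z_{t+T-1}\end{bmatrix}.
\end{align*}
These are $z^{[k,k+q-1]}$ and $Z^{(q,T)}_{(t)}$ in \cite{SJS}. The phrase
``for all $t,k$'' refers to these ranges. Put $d\triangleq mq+n$ and
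\[
s_k\triangleq\col\big(x(k),u^{[k,k+q-1]}\big)\in\R^d,\quad
\alpha_k\triangleq\col\big(0,a^{[k,k+q-1]}\big).
\]
Iterating \eqref{eq:plant} gives
\begin{equation}
\label{eq:data}
z_k=\Phi s_k+\alpha_k,\qquad
\Phi\triangleq\begin{bmatrix}0&I_{mq}\\ \mathcal O&\mathcal T\end{bmatrix},
\end{equation}
where $\mathcal O\triangleq\col(C,CA,\ldots,CA^{q-1})$, and the $(i,j)$
block of $\mathcal T$ is $CA^{i-j-1}B$ for $i>j$ and zero otherwise.

\subsection{Partially Attack-Free Data}
\begin{assumption}
\label{as:clean}
The attack vanishes on an interval
$\K_0\triangleq[k_0,k_0+\tau-1]\subseteq[0,N-1]$ that cannot be extended:
$a(k_0-1)\neq0$ if $k_0>0$, and $a(k_0+\tau)\neq0$ if $k_0+\tau<N$.
\end{assumption}

\begin{problem}[Attack Identification]
Recover $\A^*$ from the recorded data, without knowing $A$, $B$, $C$, or
$\K_0$.
\end{problem}

\section{Data-Driven Attack Identification}
\label{sec:id}
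We begin with a rank property, then state the identification condition,
and finally treat the boundary case.

\subsection{Preliminaries}
Randomness enters only through the following lemma.

\begin{lemma}
\label{lem:basis}
Under Assumptions~\ref{as:system} and~\ref{as:input}, almost surely any
$d$ consecutive vectors among $s_0,\ldots,s_{N-q}$ form a basis of $\R^d$.
\end{lemma}
\begin{IEEEproof}
The argument is given in Appendix~\ref{app:basis}.
\end{IEEEproof}

\subsection{Attack Identification Condition}
The residuals of \cite{SJS} are built as follows. For $\Gamma\subseteq\cP$,
let $I_p^\Gamma$ consist of the columns of $I_p$ indexed by $\Gamma$, and
set
\[
E_\Gamma\triangleq\begin{bmatrix}0\\ I_q\otimes I_p^\Gamma\end{bmatrix}
\in\R^{(m+p)q\times|\Gamma|q},\qquad \E_\Gamma\triangleq\im E_\Gamma .
\]
Thus $\E_\Gamma$ consists of the vectors supported on the output entries
of the sensors in $\Gamma$. Let the rows of $K_t$ be an orthonormal basis
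of the left null space of $Z_t$, as delivered by a singular value
decomposition. Let the rows of $P_t^\Gamma$ be an orthonormal basis of the
left null space of $K_tE_\Gamma$, which is the matrix
$Q^2_{(t)}\mathbb I^\Gamma_q$ of \cite{SJS}. The residual is
\[
\gamma^\Gamma_{(t,k)}\triangleq P_t^\Gamma K_tz_k .
\]
Finally, let $\nu\in[0,n]$ be the algebraic multiplicity of zero as an
eigenvalue of $A$, so that
\begin{equation}
\label{eq:char}
\det(\lambda I_n-A)=\sum_{j=\nu}^{n}c_j\lambda^j,\qquad
c_\nu\neq0,\quad c_n=1.
\end{equation}

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{as:system}--\ref{as:clean} hold with $q\geq n+1$,
$T\geq mq+n$, and $\tau\geq T+q-1$, and let $\Gamma\subseteq\cP$.
\begin{enumerate}
\item If $\A^*\subseteq\Gamma$, then almost surely
$\gamma^\Gamma_{(t,k)}=0$ for all $t,k$.
\item If $\A^*\nsubseteq\Gamma$ and
\begin{equation}
\label{eq:regular}
k_0+\tau<N\quad\text{or}\quad k_0>\nu,
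\end{equation}
then $\gamma^\Gamma_{(k_0,k)}\neq0$ for every realization of the input,
where $k=k_0+\tau-q+1$ in the first case and $k=k_0-1-\nu$ in the second.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The argument is given in Appendix~\ref{app:main}.
\end{IEEEproof}

In \cite[Theorem~1]{SJS}, the plant is also observable and
$T\geq m(q+n)+n$. The first conclusion there is statement~1. The second is
that $\A^*\nsubseteq\Gamma$ makes some residual almost surely nonzero, and
it is asserted without \eqref{eq:regular}. The proof in \cite{SJS} treats
$k_0+\tau<N$ and regards this as no loss of generality. The two ends of
$\K_0$ are not symmetric, however, when $A$ is singular.

\subsection{The Boundary Case}
Condition \eqref{eq:regular} holds as soon as $a(k)\neq0$ for a single
$k\in[\nu,N-1]$. In particular, it holds for every nonzero attack if $A$
is invertible. The next result decides what happens when it fails.

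\begin{proposition}
\label{prop:boundary}
Let Assumptions~\ref{as:system}--\ref{as:clean} hold with $q\geq n+1$,
$T\geq m(q+n)+n$, and $\tau\geq T+q-1$. Suppose that $k_0+\tau=N$ and
$k_0\leq\nu$. Then, almost surely, the following are equivalent for each
$\Gamma\subseteq\cP$:
\begin{enumerate}
\item[(i)] $\gamma^\Gamma_{(t,k)}=0$ for all $t,k$;
\item[(ii)] $\gamma^\Gamma_{(k_0,0)}=0$;
\item[(iii)] there is $\xi\in\R^n$ such that $a_i(k)=C_iA^k\xi$ for all
$i\notin\Gamma$ and $k\in[0,N-1]$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
The argument is given in Appendix~\ref{app:boundary}.
\end{IEEEproof}

Hence, for $\A^*\nsubseteq\Gamma$, the second conclusion of
\cite[Theorem~1]{SJS} is false if \eqref{eq:regular} fails and (iii) has
positive probability, and it holds otherwise. Theorem~\ref{thm:main} and
Proposition~\ref{prop:boundary} therefore establish that theorem in every
instance in which it is true.

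\section{Numerical Example}
\label{sec:example}
Take the controllable and observable scalar plant $A=0$, $B=C=1$, with
$a(0)=1$ and $a(k)=0$ for $k\geq1$. Then $\A^*=\{1\}$, $\K_0=[1,N-1]$, and
$k_0=\nu=1$. With $u_{\rm nom}=0$, $q=2$, $T=4$, and any $N\geq6$, all
hypotheses of \cite[Theorem~1]{SJS} are met. For $\Gamma=\emptyset$,
condition (iii) holds with $\xi=1$. All residuals thus vanish almost
surely, although $\A^*\nsubseteq\Gamma$.

No other test could reveal this attack, since the record is exactly that
of the unattacked plant started at $x(0)+1$. This is the familiar
mechanism behind undetectable attacks \cite{PDB}.

\section{Conclusion}
\label{sec:conclusion}
This note reduced the identification condition of \cite{SJS} to a subspace
membership test, a rank lemma, and a scalar recurrence. Under the
hypotheses of that paper, the only exception is an attack that is confined
to the first $\nu$ samples and agrees with a free response outside the
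candidate set. As in \cite{SJS}, the results concern noise-free data.

\appendices

\section{Proof of Lemma~\ref{lem:basis}}
\label{app:basis}
We have $s_{k+1}=Fs_k+Gu(k+q)$, where $F$ and $G$ are defined by
\[
F\col(x,v_1,\ldots,v_q)+Gv=\col(Ax+Bv_1,v_2,\ldots,v_q,v).
\]
This system reaches any $\col(x,v_1,\ldots,v_q)$ from the origin: feed it
inputs that steer $(A,B)$ from $0$ to $x$, followed by $v_1,\ldots,v_q$.
So the only $F$-invariant subspace containing $\im G$ is $\R^d$.

Consider $s_t,\ldots,s_{t+d-1}$. Almost surely $s_t\neq0$, because $s_t$
contains $u(t)$. For $j\in[t,t+d-2]$, let
\[
V\triangleq\operatorname{span}\{s_t,\ldots,s_j\},\quad
H\triangleq\{v\in\R^m:Fs_j+Gv\in V\}.
\]
Suppose that $H=\R^m$. Then $Fs_j\in V$ and $\im G\subseteq V$, and hence
also $Fs_l=s_{l+1}-Gu(l+q)\in V$ for $t\leq l<j$. Thus $V$ is
$F$-invariant and contains $\im G$, which contradicts $\dim V<d$.

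Therefore $H$ is empty or a proper affine subspace. It is determined by
$x(0),u(0),\ldots,u(j+q-1)$, and $u(j+q)$ has a density given these
variables. So almost surely $u(j+q)\notin H$, that is, $s_{j+1}\notin V$.
As there are finitely many pairs $(t,j)$, the lemma follows.
\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
By construction, $\ker P_t^\Gamma=K_t\E_\Gamma$ and $\ker K_t=\im Z_t$.
Hence $P_t^\Gamma K_tz_k=0$ means that $K_t(z_k-e)=0$ for some
$e\in\E_\Gamma$, and so
\begin{equation}
\label{eq:member}
\gamma^\Gamma_{(t,k)}=0\iff z_k\in\im Z_t+\E_\Gamma .
\end{equation}

\subsubsection*{Statement 1}
Every $\alpha_j$ lies in $\E_\Gamma$. Thus $\im Z_t+\E_\Gamma$ contains
$\Phi s_j=z_j-\alpha_j$ for the $T\geq d$ indices $j\in[t,t+T-1]$. By
Lemma~\ref{lem:basis}, it almost surely contains $\im\Phi$, and therefore
every $z_k=\Phi s_k+\alpha_k$. Now apply \eqref{eq:member}.

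\subsubsection*{Statement 2}
Since $\tau\geq T+q-1$, the columns of $Z_{k_0}$ are attack-free and lie
in $\im\Phi$. Suppose that $\gamma^\Gamma_{(k_0,k)}=0$. By \eqref{eq:data}
and \eqref{eq:member}, $\alpha_k=\Phi\col(\xi,v)+e$ for some $\xi\in\R^n$,
$v\in\R^{mq}$, and $e\in\E_\Gamma$. The input rows give $v=0$, and the
output rows then give
\begin{equation}
\label{eq:free}
a_i(k+j)=C_iA^j\xi,\qquad i\notin\Gamma,\quad j\in[0,q-1].
\end{equation}
Pick $i\in\A^*\setminus\Gamma$. By \eqref{eq:char} and the
Cayley--Hamilton theorem,
\begin{equation}
\label{eq:rec}
\sum_{j=\nu}^{n}c_j\,a_i(h+j)=0,\qquad h\in[k,k+q-1-n].
\end{equation}
If $k_0+\tau<N$, take $k=k_0+\tau-q+1$ and $h=k_0+\tau-n$. All samples in
\eqref{eq:rec} but the last lie in $\K_0$, so $a_i(k_0+\tau)=0$. If
$k_0>\nu$, take $k=h=k_0-1-\nu$. All samples but the first lie in $\K_0$,
so $a_i(k_0-1)=0$. Both choices are admissible because
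$\tau\geq q\geq n+1$, and both conclusions contradict
Assumptions~\ref{as:attack} and~\ref{as:clean}.
\hfill\IEEEQED

\section{Proof of Proposition~\ref{prop:boundary}}
\label{app:boundary}
Here $a(k)=0$ for all $k\in[\nu,N-1]$. Clearly (i) implies (ii).

Assume (ii). The derivation of \eqref{eq:free} used neither
\eqref{eq:regular} nor $\A^*\nsubseteq\Gamma$. It yields $\xi$ with
$a_i(j)=C_iA^j\xi$ for $i\notin\Gamma$ and $j\in[0,n]$. In particular,
$C_iA^j\xi=0$ for $j\in[\nu,n]$. By \eqref{eq:char} and the
Cayley--Hamilton theorem, every higher power of $A$ lies in the span of
$A^\nu,\ldots,A^n$. So $C_iA^j\xi=0=a_i(j)$ for $j\in[n+1,N-1]$ as well,
which proves (iii).

Assume (iii). Then $\alpha_k-\Phi\col(A^k\xi,0)\in\E_\Gamma$, so every
$z_k$ lies in $\im\Phi+\E_\Gamma$. The last $d$ columns of any $Z_t$ have
indices at least $T-d\geq mn\geq k_0$, and are therefore attack-free. By
Lemma~\ref{lem:basis}, they almost surely span $\im\Phi$. Now
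\eqref{eq:member} gives (i).
\hfill\IEEEQED

\end{document}
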